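# Connectivity Transitions in Multiprocessor Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A schedule of $N$ tasks on $q$ identical processors is perfect if the workloads differ by at most one. We ask whether one perfect schedule can be turned into another, through perfect schedules only, when just $k$ processors at a time may exchange tasks. For fixed $2\le k<q$ and independent, uniformly distributed $\kappa N$-bit running times, we prove that the answer changes abruptly at $\kappa_k=k\log_2k/(q(k-1))$. This value lies strictly inside the phase in which perfect schedules exist. For $0<\kappa<\kappa_k$, with probability tending to one, *any* two perfect schedules are joined by a number of exchanges that is bounded independently of $N$. Between $\kappa_k$ and the end of the phase, with probability tending to one, all but an exponentially small fraction of them admit no exchange other than a relabeling of processors. The number of exchanges needed diverges as $\kappa$ approaches $\kappa_k$ from below.

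---

A parallel computer whose load has been balanced may have to be reorganized later, for example to bring tasks closer to their data. One would then like to interrupt only a few processors at a time and to keep the balance throughout. Whether this is possible depends on how the balanced assignments lie relative to each other, and it cannot be read off from their number.

The simplest setting for this question is the Multiprocessor Scheduling Problem (MSP). There are $N$ tasks with running times $a_i$, and $q$ identical processors. A schedule $\sigma:\{1,\dots,N\}\to\{1,\dots,q\}$ gives processor $\alpha$ the workload $A_\alpha=\sum_{\sigma(i)=\alpha}a_i$. It is *perfect* if any two workloads differ by at most 1. Throughout, $q$ is fixed and the $a_i$ are independent and uniform on $\{1,\dots,M\}$, where $M=2^B$ and $B/N\to\kappa\in(0,\infty)$. We write w.h.p. for "with probability tending to 1 as $N\to\infty$".

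Following numerical work of Gent and Walsh [1], Bauke, Mertens and Engel [2] calculated the average number of perfect schedules by treating the workloads as a random walk on a lattice. Up to a power of $N$ they found
$$Z=q^NM^{-(q-1)},\tag{1}$$
which places the end of the "easy" phase at $\kappa_c=\log_2q/(q-1)$. For $q=2$ this transition had been derived in [3] and proved in [4]. For $q\ge3$, Bovier and Kurkova [5] proved Poisson statistics for real weights and parts of equal cardinality. Pittel [6] proved that partitions of integers into equal sums exist with positive probability for small $\kappa$, up to about $0.09$ if $q=3$.

The arrangement of the solutions has been studied for $q=2$ in terms of Hamming distance. Good partitions appear scattered in simulations [7], and they have an overlap gap [8]. For $q\ge3$ there is another measure of the size of a move, namely the number of processors that it disturbs. Moves that pool two parts and split them again are used in local search for the makespan [9] and in sampling graph partitions [10]. For graph partitions their connectivity has been studied in the worst case [11]. We know of no corresponding result for random MSP.

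Fix $2\le k<q$. A *$k$-exchange* redistributes the tasks of $k$ processors among these processors in such a way that a perfect schedule remains perfect. Let $G_k$ be the graph whose vertices are the perfect schedules and whose edges are the $k$-exchanges. A perfect schedule is *locked* if its only $k$-exchanges are relabelings of processors. Its component in $G_k$ then consists of its $q!$ relabelings.

A rough count suggests where locking sets in. Typically $k$ processors hold $kN/q$ tasks. These can be redistributed in $k^{kN/q}$ ways, and each way preserves the workloads with probability about $M^{-(k-1)}$. The two factors balance at
$$\kappa_k=\frac{k\log_2k}{q(k-1)},\qquad \frac2q=\kappa_2<\kappa_3<\dots<\kappa_q=\kappa_c .\tag{2}$$
This estimate only says when a typical schedule can move at all. It does not say how far the schedule can travel, and it ignores atypical schedules, in which some processors hold far fewer than $N/q$ tasks. Nevertheless it gives the exact threshold for the connectivity of the whole graph.

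**Theorem.** *Fix $2\le k<q$.*

*(a) If $0<\kappa<\kappa_k$, then w.h.p. $G_k$ is connected, and its diameter is at most a constant depending only on $q$, $k$ and $\kappa$.*

*(b) If $\kappa_k<\kappa<\kappa_c$, there is $c>0$ such that w.h.p. there are exponentially many perfect schedules and all but a fraction $e^{-cN}$ of them are locked.*

*(c) If $0<\kappa<\kappa_k$, then w.h.p. the diameter of $G_k$ is at least $\log_2\ln\frac1{\kappa_k-\kappa}-C_q$, where $C_q$ depends only on $q$.*

For three processors, for instance, pairwise exchanges connect all perfect schedules for $\kappa<2/3$, whereas perfect schedules survive up to $\kappa_c=0.792\ldots$ Along the way we show that their number $\Omega$ satisfies
$$N^{-1}\ln(\Omega/Z)\to0\quad\text{in probability, for }0<\kappa<\kappa_c,\tag{3}$$
as predicted in [2]. The entropy is therefore linear in $\kappa$ across all $q-2$ new transitions.

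Our approach is to regard a whole sequence of exchanges as a single scheduling problem on a lattice of higher dimension. We first prove a criterion for such a problem to have an exact solution. It holds for all starting schedules at once, which is what allows a statement about every vertex of $G_k$.

We use four elementary facts. Entropies $H$ are measured with natural logarithms, and constants never depend on $N$, the instance or the schedule.

(F1) Linear forms in the $a_i$ of total rank $r$ take prescribed values with probability at most $M^{-r}$.

(F2) W.h.p. the $i$th smallest running time is $iM/N+o(M)$, uniformly in $i$. In particular the mean workload is $\bar A=(1+o(1))NM/(2q)$.

(F3) If two laws satisfy $P\ge\lambda P'$ pointwise, then $H_P(f)\ge\lambda H_{P'}(f)$ for every function $f$, by concavity.

(F4) Put
$$h_j=\frac{j\ln j}{j-1},\qquad U_j(r)=j\ln j-(j-r)\ln(j-r).$$
If a $j$-element set is divided into $r+1$ classes $C$, convexity of $x\ln x$ gives
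$$\sum_C|C|\ln\frac j{|C|}\ \ge\ U_j(r)\ \ge\ rh_j.\tag{4}$$
The left side is $j$ times the entropy of the class of a uniform element. Moreover, an $r$-dimensional space of functions that vanish at a common point distinguishes at least $r+1$ classes.

Note that $h_j$ increases with $j$, and that $\kappa_k\ln2=h_k/q$.

We begin with subset sums, which we treat by the circle method in the manner of [12]. Let $\|x\|$ be the distance from $x$ to the nearest integer. For a set $I$ of tasks, let $\nu_I$ be the law of the total running time of a uniformly random subset of $I$. Its mean is denoted by $\mu_I$, and its Fourier transform on $\mathbb R/\mathbb Z$ is $\hat\nu_I(\theta)=\prod_{i\in I}\frac12(1+e^{2\pi\mathrm ia_i\theta})$.

**Lemma 1.** *For every $\gamma>0$ there are an integer $Q$ and a constant $c>0$ such that w.h.p. the following holds for all $I$ with $|I|\ge\gamma N$. First, $|\hat\nu_I(\theta)|\le e^{-cN}$ whenever $\|Q\theta\|>1/M$. Second,*
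$$g_I(v):=\int_{\|Q\theta\|\le1/M}\hat\nu_I(\theta)e^{-2\pi\mathrm iv\theta}\,d\theta\ \ge\ \frac1{NM}\tag{5}$$
*for all multiples $v$ of $Q$ with $v=\mu_I+O(M\sqrt N)$.*

*Proof.* Take a large integer $L$, and put $Q=L!$ and $\rho=1/(72L^2Q)$. We claim that if $M\|Q\theta\|\ge1/4$, then at most $2M/L$ integers $x\in[1,M]$ have $\|x\theta\|\le2\rho$.

Otherwise two of them differ by some $b\le L$, and $\psi=\|b\theta\|$ lies between $1/(4QM)$ and $4\rho$. Along a residue class modulo $b$, the point $x\theta$ advances in steps of length $\psi$. It visits the arc $[-2\rho,2\rho]$ at most $M\psi/b+2$ times, each time for at most $8\rho/\psi$ steps. The number of such $x$ is thus at most $8\rho M+64LQ\rho M\le M/L$, a contradiction.

Apply the claim to the points with $M\|Q\theta\|\ge1/4$ on a grid of spacing $\rho/M$. The probability that one of them has $\|a_i\theta\|\le2\rho$ for at least $\gamma N/2$ tasks is at most $(M/\rho)2^N(2/L)^{\gamma N/2}$. This tends to zero if $L$ is large. Hence w.h.p., whenever $M\|Q\theta\|\ge1/2$, at least $\gamma N/2$ tasks of $I$ have $\|a_i\theta\|\ge\rho$.

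If $M\|Q\theta\|<1/2$, then $\|a_i\theta\|\ge a_i\|Q\theta\|/Q$, and by (F2) at least $\gamma N/2$ tasks of $I$ have $a_i\ge\gamma M/4$. Since $|\cos\pi x|\le e^{-2\|x\|^2}$, the two cases give
$$|\hat\nu_I(\theta)|\le\exp\big(-cN\min\{1,M\|Q\theta\|\}^2\big).\tag{6}$$
This proves the first assertion.

The standard deviation $s$ of $\nu_I$ is of order $M\sqrt N$. For integer $p$ and bounded $u$ we have, uniformly in $I$,
$$\hat\nu_I(p/Q+u/s)=\hat\nu_I(p/Q)\,e^{2\pi\mathrm iu\mu_I/s-2\pi^2u^2}+o(1).$$
Indeed, if more than $N^{1/4}$ of the numbers $a_ip/Q$ are not integers, both sides are $o(1)$. Otherwise the factors of these tasks change by $O(N^{-1/2})$ each, and the remaining factors give the Gaussian. Eq. (6) justifies integrating over $u$, so for $v\in Q\mathbb Z$,
$$s\,g_I(v)=\frac{Q\,\nu_I(Q\mathbb Z)}{\sqrt{2\pi}}\,e^{-(v-\mu_I)^2/2s^2}+o(1).$$
Finally, $\nu_I(Q\mathbb Z)$ is bounded below. With probability bounded below in terms of $Q$, the number of tasks chosen from each residue class modulo $Q$ is itself a multiple of $Q$. ∎

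Now let each task choose independently a vector $Y_i\in\{0,1\}^d$, with a law $P_i$ that may depend on the instance. Averages over these choices are written $\mathbb E$. An *assignment* is a choice of $y_i$ in the support of $P_i$ for each $i$, and its *sum* is $\sum_ia_iy_i$. For a space $\Phi$ of linear forms on $\mathbb R^d$, let $\Phi y$ denote the values of all these forms at $y$. The freedom to change coordinate $l$ alone is measured by
$$F_l(P)=\sum_{y:\,y_l=0}\min\{P(y),P(y+e_l)\},$$
which is concave in $P$.

**Lemma 2.** *Fix $d\ge1$ and $\epsilon,\gamma\in(0,1)$. There is an integer $Q$ such that w.h.p. the following holds simultaneously for all laws $P_1,\dots,P_N$ and all $z\in\mathbb Z^d$. Suppose that*
$$\sum_iH(\Phi Y_i)\ge(1+\epsilon)\dim\Phi\,\ln M\quad\text{for all }\Phi,\tag{7}$$
$$\sum_ia_iF_l(P_i)\ge\gamma NM\quad\text{for all }l,\tag{8}$$
$$\Big|z-\sum_ia_i\,\mathbb EY_i\Big|_\infty\le\frac{\epsilon\gamma}{8d}NM,\tag{9}$$
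*and that some assignment has sum congruent to $z$ modulo $Q$. Then some assignment has sum $z$ and satisfies $|\sum_iy_i-\sum_i\mathbb EY_i|_\infty\le\epsilon N$.*

*Proof.* Most tasks will be used to reach many lattice points. A first reserve extends this to almost all suitable points near $z$, and a second reserve reaches $z$ itself. The last step adapts an idea of Erdős and Rényi [13].

Let $\gamma'>0$ be small in terms of $d,\epsilon,\gamma,\kappa$. By (8) we can choose disjoint sets $I_1,K_1,\dots,I_d,K_d$ of $\lceil\gamma'N\rceil$ tasks each, such that every $i\in I_l\cup K_l$ has two vectors $y_i^0$ and $y_i^0+e_l$ in its support. Give $i\in I_l$ the uniform law on these two vectors, and give $i\in K_l$ the point mass at $y_i^0$.

The other tasks form the *bulk*. In each bulk law, for every $l$ and every $y$ with $y_l=0$, move mass $\xi_l\min\{P_i(y),P_i(y+e_l)\}$ from $y$ to $y+e_l$. This changes coordinate $l$ of the mean sum by $\xi_l\sum_{\rm bulk}a_iF_l(P_i)$. By (8) and (9) we can make the total mean sum exactly $z$ with $|\xi_l|\le\epsilon/(4d)$. The new bulk laws have the same supports and are at least $(1-\epsilon/4)P_i$. By (F3), the bulk alone satisfies (7) with $\epsilon/3$ in place of $\epsilon$.

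Let $\mathbf n$ be the original $\sum_i\mathbb EY_i$, rounded to integers. Call an assignment of some of the tasks *admissible* if $|\sum y_i-\mathbf n|_\infty\le\epsilon N/2$. The changes above move $\sum_i\mathbb EY_i$ by at most $\epsilon N/4+O(\gamma'N)$, so all assignments constructed below are admissible.

Fix $\eta>0$. There is a finite set of strictly positive laws on $\{0,1\}^d$ such that every law is at most $e^\eta$ times one of them. Consider a bulk set and a product law $\tilde P$ on it with factors from this finite set. There are $e^{O(N)}$ such choices. Call $y=(y_i)$ *generic* if
$$\tilde P(\Phi Y_i=\Phi y_i\text{ for all }i)\le M^{-\dim\Phi}\quad\text{for all }\Phi.$$
Let $p(v)$ be the $\tilde P$-probability that $Y$ is generic and has sum $v$.

To average $p(v)^m$ over the instance, we take $m$ independent copies of $Y$ and classify them by rank, as in [5]. Each copy is a matrix with $d$ columns. By (F1), all copies have sum $v$ with probability at most $M^{-r}$, where $r$ is the rank of the $md$ columns.

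Reveal the copies one at a time. A new copy raises the rank by $d-\dim\Phi$, where $\Phi$ consists of the combinations of its columns that lie in the span of the earlier columns. The linear relations among the columns are determined by the set of distinct rows, so there are boundedly many possibilities for them. Given the earlier copies, each possibility determines $\Phi$ and all values $\Phi Y_i$. The probability that the new copy is generic and realizes it is therefore at most $M^{-\dim\Phi}$. Each copy thus contributes a factor $O(M^{-d})$, and the average of $p(v)^m$ is $O(M^{-dm})$. For large fixed $m$, Markov's inequality and a union bound give, w.h.p.,
$$p(v)\le e^{\eta N}M^{-d}\quad\text{for all }\tilde P\text{ and }v.\tag{10}$$

Now choose $\tilde P$ so that $e^\eta\tilde P_i$ dominates the actual law of each bulk task, and draw $y$ from the actual laws. The quantity $-\ln\tilde P(\Phi Y_i=\Phi y_i\text{ for all }i)$ is a sum of bounded independent terms, with mean at least $\sum_{\rm bulk}H(\Phi Y_i)$. It depends on $\Phi$ only through the induced partition of $\{0,1\}^d$. Hence $y$ is generic with probability $1-o(1)$.

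By Chebyshev's inequality, with probability at least $1/2$ the assignment $y$ is generic, its sum is within $M\sqrt{dN}$ of its mean, and $\sum y_i$ is within $N^{2/3}$ of its mean. By (10), such assignments have at least $\frac12e^{-2\eta N}M^d$ different sums. Extend them by $y_i^0$ on the reserves.

Next we correct the residues. Let $y^*$ be an assignment with sum congruent to $z$. Any $Q^d$ elements of $(\mathbb Z/Q)^d$ contain a nonempty subsequence with sum zero. Deleting such subsequences from $(a_i(y_i^*-y_i))_i$, we find a set $J$ of fewer than $Q^d$ tasks on which replacing $y$ by $y^*$ gives the residue of $z$. There are only polynomially many choices for $J$ and for the old values on $J$. A single choice therefore yields a set of sums
$$R\subset z+Q\mathbb Z^d,\qquad |R|\ge e^{-3\eta N}M^d.$$
Remove $J$ from the reserves. Every $r\in R$ satisfies $z_l-r_l=\mu_{I_l}+O(M\sqrt N)$ for all $l$.

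We take $Q$ and $c$ from Lemma 1 with parameter $\gamma'/2$, and $\eta=c/4$. Put $\nu=\bigotimes_l\nu_{I_l}$, $g=\bigotimes_lg_{I_l}$ and $W=Q\mathbb Z^d\cap[0,QM]^d$. Lemma 1 and Parseval's identity give
$$(1_R*g)(z-v)\ge\frac{|R|}{(NM)^d}\quad(v\in W),\qquad \|1_R*(\nu-g)\|_2^2\le e^{-2cN}|R|.$$
Consequently $(1_R*\nu)(z-v)>0$ for all but at most $e^{-cN}M^d$ points $v\in W$.

Finally, let $K=\bigcup_lK_l$ and $z'=z-\sum_{i\in K}a_iy_i^0$. Call $v\in W$ *bad* if $z'-v$ is not the sum of an admissible assignment of the tasks outside $K$. We have just shown that at most $e^{-cN}M^d$ points are bad. A *trial* is a list of $d$ disjoint nonempty subsets of $K$, each of size at most $Q$. Its *value* is the vector of their total running times.

For fixed supports, $K$, $\mathbf n$ and $z'$, the bad set depends only on the running times outside $K$. Given that it has at most $e^{-cN}M^d$ points, $m'$ specified disjoint trials all have bad values with probability at most $e^{-cm'N}$, by (F1). There are $e^{O(N)}$ choices of these data and polynomially many choices of the trials. For large fixed $m'$, w.h.p. this event occurs for none of them.

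Any $Q$ integers contain a nonempty subset whose sum is divisible by $Q$. So there are $m'$ disjoint trials with values in $W$ whose $l$th subsets lie in $K_l$. One of them has a value $v$ that is not bad. Switch the tasks of its $l$th subset to $y_i^0+e_l$ for each $l$, and use an admissible assignment with sum $z'-v$ outside $K$. The total sum is $z$. ∎

As a first application we prove Eq. (3). A task placed on one of $j$ processors will always be encoded by the indicators of $j-1$ of them, and a task that takes no part by $Y_i=0$.

For $N>q$ a perfect schedule has no idle processor. By (F1) the average of $\Omega$ is then $O(Z)$, which gives the upper bound.

For the lower bound take $\epsilon$ small and $N'=\lceil(1+\epsilon)(q-1)\log_qM\rceil<N$. Place the first $N'$ tasks uniformly at random and the others in a fixed way, and let $z$ consist of the workloads required for perfection. Then (7) follows from (F4), and (8) holds because $F_l\ge1/q$ for the first $N'$ tasks. By Chebyshev's inequality, (9) holds for at least half of the fixed placements. Every residue can be produced, since w.h.p. at least $qQ$ of the first $N'$ running times are $1$ modulo $Q$. Lemma 2 gives $\Omega\ge\frac12q^{N-N'}=Ze^{-O(\epsilon N)}$, and (3) follows.

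Parts (b) and (c) of the Theorem rest on a count of pairs. Call a schedule *$\omega$-regular* if no processor holds more than $(1/q+\omega)N$ tasks. By Hoeffding's inequality, (F1) and Markov's inequality, w.h.p. at most $Ze^{-\omega^2N}$ perfect schedules are not $\omega$-regular.

Let $\sigma$ and $\sigma'$ be equal or adjacent in $G_k$. Form the bipartite graph on their $2q$ task sets in which intersecting sets are joined. All workloads are $\lfloor\bar A\rfloor$ or $\lfloor\bar A\rfloor+1$, and $\lfloor\bar A\rfloor>q$. Hence each component has the same number $l\le k$ of sets on both sides.

The indicator vectors of the $2q$ sets satisfy exactly one linear relation per component, so they have rank $q+\sum(l-1)$. By (F1), two given schedules with this component structure are both perfect with probability $O(M^{-(q-1)-\sum(l-1)})$. For $\omega$-regular $\sigma$ there are $O(\prod l^{\,l(1/q+\omega)N})$ candidates $\sigma'$. Put $\zeta=(\kappa_k-\kappa)\ln2$. Since $h_l\le h_k$ for $2\le l\le k$, the average number of such pairs is at most
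$$Z\exp\Big(\zeta N\sum(l-1)+\omega Nk\ln k+o(N)\Big).\tag{11}$$

If $\sigma$ is not locked, it belongs to a pair with $\sum(l-1)\ge1$. For $\zeta<0$ and small $\omega$, the number of perfect schedules that are irregular or not locked is therefore w.h.p. exponentially smaller than $Z$. Together with (3) this proves (b).

For $\zeta>0$, Eq. (11) shows that w.h.p. there are at most $Ze^{q^2(\zeta+\omega)N}$ pairs with $\sigma$ regular. For each set of $k$ processors, the perfect schedules split into cliques of schedules that agree on the other processors. A set $\mathcal X$ of at most $Ze^{-xN}$ vertices meets at most $|\mathcal X|$ of these cliques.

Suppose $4q^2\zeta\le x\le1$, and take $\omega=x/(4q^2)$. By the Cauchy–Schwarz inequality, the cliques that meet $\mathcal X$ contain at most $Ze^{-xN/4}$ regular schedules. Adding the irregular ones, we see that $\mathcal X$ and its neighbors number at most $Ze^{-c_0x^2N}$, with $c_0=1/(17q^4)$.

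Start from a single vertex, with $x_0=\min\{1,(q-1)(\kappa_c-\kappa_k)\ln2\}$. The ball of radius $s$ has at most $Ze^{-x_sN}$ vertices, where $x_s=(c_0x_0)^{2^s}/c_0$, as long as $x_{s-1}\ge4q^2\zeta$. This holds up to $s=\log_2\ln(1/\zeta)-O(1)$, with a constant depending only on $q$. By (3) such a ball is not the whole graph, which proves (c).

We now turn to the construction of paths, and assume $\kappa<\kappa_k$. Fix $\delta\in(0,1/2)$ such that for large $N$
$$(1-\delta)^2h_kN/q\ge(1+2\delta)\ln M.\tag{12}$$
A processor is *well filled* if it holds at least $(1-\delta)N/q$ tasks.

Consider the *pool* of processors $1,\dots,j$, where $k\le j\le q$. We perform $t$ exchanges. Exchange $s$ uses the processors
$$S_s=\{1,\dots,k-1,\beta_s\},$$
where $\beta_s$ runs cyclically through $k,\dots,j$. One cycle is a *round*, and $t$ is a whole number of rounds.

In the *free walk*, a task that lies in $S_s$ at time $s-1$ jumps to a uniform element of $S_s$, and any other task stays. The step matrices are symmetric, and their product over two rounds is strictly positive. The transition matrix from time $s_1$ to time $s_2$ therefore satisfies $j\,\Pi_{s_1,s_2}(\alpha,\beta)=1+O(e^{-c(s_2-s_1)})$.

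Let $\sigma$ be a perfect schedule in which all pool processors are well filled. For each task $i$ of the pool let $p_i$ be a law on $\{1,\dots,j\}$, and suppose that for all $\alpha\le j$
$$\sum_ip_i(\alpha)\ge(1-\delta)N/q,\qquad\Big|\sum_ia_ip_i(\alpha)-\bar A\Big|\le1.\tag{13}$$
Task $i$ follows a path $X_0,\dots,X_t$. It starts at $\sigma(i)$, draws its endpoint from $p_i$, and performs the free walk conditioned on these two ends.

For comparison, take a free walk running forward from $\sigma(i)$ and an independent one running backward from $p_i$. Relative to this pair, the joint law of the path up to time $s_1$ and from time $s_2$ on has density
$$\frac{\Pi_{s_1,s_2}(X_{s_1},X_{s_2})}{\Pi_{0,t}(X_0,X_t)}=1+O(e^{-c(s_2-s_1)}).\tag{14}$$
Fix $\ell\ge2q$ so that this density is at least $1-\delta$ whenever $s_2-s_1\ge\ell$. A free step only averages the mean task numbers and the mean workloads. In both free walks, the bounds (13) thus hold at all times.

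We encode a path by the vector $Y_i$ with coordinates $1[X_s=\beta]$, one for each pair $(s,\beta)$ with $\beta\in S_s\setminus\{1\}$. There are fewer than $kt$ of them. If coordinate $(s,\beta)$ of the sum equals $A_\beta$ for every pair, the paths form a sequence of $k$-exchanges. A coordinate is *inner* if $\beta$ takes part in a later exchange, and we then write $s'<s+q$ for the next one. The other coordinates are *final*. They are the indicators $1[X_t=\beta]$ for $2\le\beta\le j$.

Each free step supplies just enough entropy for its own constraints. The main point is that prescribing the endpoint does not spoil this. We distinguish linear forms by how widely they are spread in time, much as short and long relations are distinguished in the study of singular random matrices [14].

**Lemma 3.** *If $t$ exceeds a constant, every space $\Phi$ of linear forms in the inner coordinates satisfies*
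$$\sum_iH(\Phi Y_i\mid X_t)\ge(1+\delta)\dim\Phi\,\ln M.$$

*Proof.* Suppose first that $\Phi$ has a *gap*: for some $0\le s_1\le t-\ell$, none of its forms involves a time in $(s_1,s_1+\ell]$. By (14) and (F3) we may use the two independent free walks, at the cost of a factor $1-\delta$.

Reveal $X_1,\dots,X_{s_1}$, and then $X_{t-1},\dots,X_{s_1+\ell}$. Attach a coordinate $(s,\beta)$ to the forward step $s$ if it lies before the gap. If it lies after the gap, it equals $1[X_{s'-1}=\beta]$, and we attach it to the backward step $s'$. In both cases the coordinates attached to a step are indicators of distinct active processors other than processor 1.

Consider the subspace of $\Phi$ that involves only coordinates attached to the steps revealed so far. Suppose its dimension grows by $r$ at some step. By (F4), each task on the active processors then contributes conditional entropy at least $rh_k/k$. The mean number of such tasks is at least $(1-\delta)kN/q$. The chain rule and (12) give
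$$\sum_iH(\Phi Y_i\mid X_t)\ge(1+2\delta)\dim\Phi\,\ln M.\tag{15}$$

Every $\Phi$ has a subspace of codimension at most $k\ell$ with a gap. So (15) also proves the lemma when $\dim\Phi\ge3k\ell/\delta$.

There remains a space of smaller dimension with no gap. Choose a form $\phi\in\Phi$ that involves every coordinate used by $\Phi$. Cut time into blocks of length $4\ell$, and condition on $X_t$ and on the positions at the ends of the blocks. The blocks then contribute independently to $\phi(Y_i)$.

The second quarter of each block contains a coordinate $(s,\beta)$ involved in $\phi$. Whatever the ends of the block, the task can be on processor 1 at times $s-1$ and $s'$. In between it can stay there, or it can go to $\beta$ at step $s$ and return at step $s'$. These two paths differ only in the coordinate $(s,\beta)$, and each has conditional probability at least $k^{-4\ell}$. Thus no value of the block's contribution has probability above $1-k^{-4\ell}$.

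The Kolmogorov–Rogozin inequality [15] states that if $m$ independent real variables have no atom larger than $1-\lambda$, their sum has no atom larger than $C/\sqrt{\lambda m}$, with $C$ absolute. Hence $H(\phi(Y_i)\mid X_t)\ge\frac12\ln t-O(1)$ for each task of the pool. There are at least $N/q$ such tasks and $\dim\Phi<3k\ell/\delta$, so the claim holds for large $t$. ∎

Conditions (8) and (9) are easier. Let $(s,\beta)$ be inner, and condition on the path outside the times $s,\dots,s'-1$. If $X_{s-1}=X_{s'}=1$, staying and visiting $\beta$ each have probability at least $k^{-q}$. So $F_{(s,\beta)}(P_i)\ge k^{-q}P(X_{s-1}=X_{s'}=1)$. For large $t$ the interval $[s-1,s']$ is at distance at least $\ell$ from one of the two ends, and (14) gives
$$\sum_ia_iF_{(s,\beta)}(P_i)\ge\tfrac12k^{-2q}(\bar A-1).\tag{16}$$
Thus (8) holds for inner coordinates, with $\gamma$ independent of $t$.

Comparing with the free walk from the nearer end, we also get, for every coordinate,
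$$\Big|\sum_ia_iP(X_s=\beta)-A_\beta\Big|\le2+O(e^{-ct/2})NM.\tag{17}$$
The tolerance in (9) shrinks only like $1/t$, so (9) holds for large fixed $t$.

We can now connect any two perfect schedules $\sigma$ and $\tau$ in which *all* processors are well filled. A transposition of two processors is a $k$-exchange, so we may assume that $\sigma$ and $\tau$ give each processor the same workload. Take $j=q$, let $p_i$ be the point mass at $\tau(i)$, and keep only the inner coordinates. The final ones are correct automatically. Lemma 3, (16) and (17) verify (7)–(9) with $\epsilon=\delta$. It remains to lead from $\sigma$ to $\tau$ while preserving the workloads modulo $Q$.

Four rounds suffice for this, whatever $Q$ is. Call a task a *unit* if $a_i\equiv1\pmod Q$. W.h.p. there are at least $3qQ$ units. In the first round each processor $\beta\ne1$ passes units to processor 1 in groups of $Q$, keeping fewer than $Q$. At least $qQ$ units then lie on processor 1 whether we started from $\sigma$ or from $\tau$. Among them choose disjoint sets $V_\beta$ of $(A_\beta\bmod Q)$ units each. In the second round each $\beta\ne1$ trades all its tasks for $V_\beta$. This leads from $\sigma$ and from $\tau$ to the same schedule. We follow the first route, wait, and follow the second in reverse.

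Lemma 2 now joins $\sigma$ to $\tau$ by at most $t$ exchanges.

We are left with the schedules that have a poorly filled processor. They are a real difficulty. For $q=3$, the longest $0.18N$ or so tasks already make up a full workload. A processor holding them, together with a typical partner, has only about $0.59N$ tasks, well short of $\kappa_2N$. The remedy is to let the other processors first concentrate short tasks on the intended partners. The next lemma shows that they can always afford the entropy this costs.

Take any perfect schedule, and measure task numbers in units of $N/q$. Label the processors so that their task numbers satisfy $n_1\ge\dots\ge n_q$. For $k\le j<q$ put $\Delta=\max\{0,1-n_{j+1}\}$.

**Lemma 4.** *W.h.p., for every perfect schedule and every such $j$, the tasks of processors $1,\dots,j$ can be given laws $p_i$ on $\{1,\dots,j\}$ with the following properties.*

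*(i) All $p_i(\alpha)\ge1/(5q^2)$, and the $j$ mean workloads are equal.*

*(ii) Each of the $j$ mean task numbers is at least 1, and the first $k-1$ of them add up to at least $k-1+\Delta$.*

*(iii) For every division of the $j$ processors into $r+1$ classes, the entropies of the classes chosen by the tasks add up to at least $r(h_k-o(1))N/q$.*

*Proof.* We suppress errors $o(1)$, which are uniform in the schedule. Put
$$u=k-1,\qquad v=j-u,\qquad m=q-j,\qquad n=n_1+\dots+n_j.$$
Then $n\ge j+m\Delta$. Also $\Delta\le1/2$, because by (F2) the longest $N/(2q)$ tasks fall short of a full workload.

With uniform laws, the first $u$ processors would lack
$$x=u+\Delta-un/j\le\Delta(j-um)/j$$
tasks. If $x\le0$, the uniform laws work by (4). Assume $x>0$.

Split the pool into its shorter and its longer half. A median task, if there is one, keeps the uniform law. Let the halves carry the fractions $(1-b)/2$ and $(1+b)/2$ of their joint workload. Match the two halves in order of length. By (F2), matched running times differ by at least $nM/(2q)$, and it follows that $b\ge n^2/(2qj)$.

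Send a task to the first $u$ processors with probability
$$w=\begin{cases}u/j+\lambda(1+b)&\text{in the shorter half,}\\ u/j-\lambda(1-b)&\text{in the longer half,}\end{cases}\tag{18}$$
and otherwise to the last $v$ processors, uniformly within each group. This leaves all mean workloads equal and moves $n\lambda b$ tasks to the first group. We choose $\lambda$ so that exactly $x$ are moved, that is, $\lambda=x/(nb)$. The second group keeps $n-u-\Delta\ge v$ tasks, so (ii) holds.

Since $(j-um)q=(j-um)(j+m)\le v(j+1)$, we have
$$jx\le\Delta v,\qquad\frac{jx}b\le\frac{2\Delta v\,j(j+1)}{(j+\Delta)^2}\le v.\tag{19}$$
Hence $\lambda\le v/(jn)$ and $\lambda b\le v/(2jn)$. This gives $w/u\ge1/j^2$ and $(1-w)/v\ge1/(4j)$, which proves (i).

The total deviation from the uniform law, $\chi^2=\frac qN\sum_{i,\alpha}j\,(p_i(\alpha)-1/j)^2$, satisfies
$$\chi^2=\frac{(jx)^2+(jx/b)^2}{nuv}\le\frac{v\Delta}u\left[\frac\Delta{j+\Delta}+\frac{4\Delta j^2(j+1)^2}{(j+\Delta)^5}\right]\le\frac{5v\Delta}{u(2j+1)}.\tag{20}$$
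In the last step we used that the bracket increases for $0\le\Delta\le1/2$.

If $j=k=2$, then $\chi^2\le\Delta$. The binary entropy of $w$ is at least $4w(1-w)\ln2$. The total entropy, in units of $N/q$, is therefore at least $(n-\chi^2)\ln2\ge h_2$, as required.

For $j\ge3$, write the entropy of the class as the cross entropy with respect to the uniform law on processors, minus the relative entropy. The relative entropies add up to at most $\chi^2$. In the cross entropy, processor $\alpha$ contributes its mean task number times $\ln(j/|C|)$, where $C$ is its class. These task numbers are at least 1 and add up to at least $j+\Delta$. By (4), for $r\ge1$ the total entropy is at least
$$U_j(r)+\Delta\ln\frac j{j-1}-\chi^2.\tag{21}$$

If $j=k\ge3$, Eq. (20) gives $\chi^2\le5\Delta/((j-1)(2j+1))\le\Delta\ln\frac j{j-1}$. So (21) is at least $U_k(r)\ge rh_k$.

If $j>k$, the function $U_j(r)-rh_k$ is nonnegative and concave on $[1,j-1]$. Its value at $j-1$ exceeds its value at 1 by $(j-2)(h_{j-1}-h_k)\ge0$, so its minimum is at $r=1$. As $\Delta\le1/2$, it suffices to check
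$$U_j(1)-h_k\ \ge\ \frac12\left[\frac{5v}{u(2j+1)}-\ln\frac j{j-1}\right].\tag{22}$$
The right side is less than $5/(4u)$. The left side increases with $j$ and is at least $1+\ln(j-1)-h_k$. For $k\ge4$ it is therefore at least $1-\ln k/(k-1)>5/12$. It exceeds $0.73$ for $k=3$, $j\ge5$, and it exceeds $1.31$ for $k=2$, $j\ge6$. Four cases remain:

| $(k,j)$ | $(2,3)$ | $(2,4)$ | $(2,5)$ | $(3,4)$ |
|---|---|---|---|---|
| left side of (22), rounded down | 0.523 | 0.863 | 1.115 | 0.601 |
| right side of (22), rounded up | 0.512 | 0.690 | 0.798 | 0.134 |

This proves (iii). ∎

We use Lemma 4 to repair an arbitrary perfect schedule one processor at a time. From now on Lemma 2 is applied with $\epsilon=\delta/(2q^2)$.

If $k$ processors hold at least $(1-\delta)kN/q$ tasks together, one exchange brings each of their task numbers within $q\epsilon N$ of their average. To see this, give their tasks the uniform law on the $k$ processors. Condition (7) follows from (F4) and (12). Conditions (8) and (9) are immediate, and the current schedule has the right residue. In particular, one exchange makes processors $1,\dots,k$ well filled, since they hold at least $kN/q$ tasks.

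Suppose that exchanges among processors $1,\dots,j$ have made all of them well filled, where $k\le j<q$. The pool still holds its original set of tasks, so Lemma 4 supplies laws $p_i$, and these satisfy (13). We use the paths with these endpoint laws, now keeping the final coordinates as well.

Given $\Phi$, let $\Phi_0$ be its subspace of forms in the final coordinates, and let $\Phi_1$ be its projection onto the inner coordinates. Then $\dim\Phi=\dim\Phi_0+\dim\Phi_1$ and
$$H(\Phi Y_i)\ge H(\Phi_0Y_i)+H(\Phi_1Y_i\mid X_t).$$
Lemma 4(iii), (F4) and (12) bound the sum of the first terms, and Lemma 3 bounds the sum of the second. This gives (7).

For a final coordinate $(s,\beta)$, note that the law of a path is at least $1/(5q^2)$ times that of the forward free walk. In that walk, a task on processor 1 at time $s-1$ stays there until time $t$, or moves to $\beta$ at step $s$, each with probability at least $k^{-q}$. Together with (16) this gives (8), again with $\gamma$ independent of $t$. Eq. (17) gives (9), and the constant paths have the right residue.

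By Lemma 2, at most $t$ exchanges lead to a perfect schedule whose task numbers are within $q\epsilon N$ of the means in Lemma 4(ii). Processors $1,\dots,k-1$ and $j+1$ now hold at least $k(1/q-q\epsilon)N$ tasks together. One more exchange among them leaves each of the processors $1,\dots,j+1$ with at least $(1/q-2q\epsilon)N=(1-\delta)N/q$ tasks.

Every perfect schedule is therefore within a bounded distance of one in which all processors are well filled, and any two of those are a bounded distance apart. We have used Lemma 2 for finitely many parameter values, and each time it holds for all laws at once. The argument thus applies w.h.p. to all perfect schedules simultaneously, and (a) is proved.

In summary, the easy phase of random MSP contains $q-2$ further transitions that leave no trace in the entropy density. At $\kappa_k$ the perfect schedules pass from being fully connected by $k$-exchanges to being almost all locked, with no interval of $\kappa$ in between. For large $q$, pairwise exchanges connect them only in a fraction of about $2/\log_2q$ of the easy phase. For $\kappa_{q-1}<\kappa<\kappa_c$, a typical perfect schedule cannot be changed, apart from relabeling, without disturbing every processor. Two questions remain open. We do not know whether the doubly logarithmic bound in (c) is the true rate at which the diameter diverges. And since our paths out of uneven schedules use deliberately biased exchanges, the Theorem does not say how fast *random* exchanges equilibrate.
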